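\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dH}{d_{\rm H}}
\begin{document}

\centerline{\LARGE\bf On the number of asymptotically independent}
\medskip
\centerline{\LARGE\bf traces of a Haar unitary matrix}
\bigskip\bigskip

\begin{quote}
Let $U$ be an $n\times n$ Haar unitary. The normalized traces of any $d$
distinct positive powers of $U$ are shown to be within $Cd/\sqrt n$ of
independent complex normal variables in total variation, whatever the
exponents are. If the exponents are at most $\alpha n$, with $\alpha>0$ fixed,
the bound is $C_\alpha(d^{r+1}/n^r)^{1/2}$, where $r=\lceil1/\alpha\rceil$.
For every $\alpha$ the resulting threshold $n^{r/(r+1)}$ is sharp for the
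worst choice of the exponents.
\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A Haar unitary is a random $n\times n$ unitary matrix $U$ whose distribution
is the invariant probability measure of the unitary group. The traces
$p_k=\Tr U^k$, $k\ge1$, are centered and uncorrelated, with variance
$k\wedge n=\min(k,n)$. Let $Z_1,Z_2,\dots$ be independent standard complex
normal variables, independent of $U$. For a finite set $A$ of positive
integers we put
\[
X_k=\frac{\Tr U^k}{\sqrt{k\wedge n}},\qquad X_A=(X_k)_{k\in A},\qquad
Z_A=(Z_k)_{k\in A},
\]
and we write $\dtv(X_A,Z_A)$ for the total variation distance of the two
distributions.

Diaconis and Shahshahani \cite{DS} proved that $X_A$ converges to $Z_A$ in
distribution when $A$ is fixed and $n\to\infty$. Petz and R\'effy \cite{PR}
obtained this from elementary estimates for the matrix entries. Duits and
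Johansson \cite{DJ} allowed the exponents to depend on $n$ in an arbitrary
way, and proved convergence in distribution for a fixed number of traces. For
one trace of an arbitrary power, the distance in total variation was estimated
by Courteaut, Johansson and Lambert \cite{CJL}, and its asymptotics were found
by Irfan \cite{Ir}. For a growing number of traces, D\"obler and Stolz
\cite{DSt} gave Wasserstein bounds for blocks of consecutive exponents below
$n/2$. Johansson and Lambert \cite{JL}, extending \cite{Jo}, treated
$A=\{1,\dots,d\}$. They obtained a super-exponential rate in total variation
for $d\le c\sqrt n/(\log n)^{1/4}$, and convergence in the Wasserstein
distance for $d=o(n^{2/3})$.

In this paper the exponents are arbitrary and their number $d=|A|$ grows. We
prove that
\[
\dtv(X_A,Z_A)\le\frac{Cd}{\sqrt n}\qquad\hbox{for every set }A,
\]
and that for fixed $\alpha>0$ and $r=\lceil1/\alpha\rceil$
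\[
\dtv(X_A,Z_A)\le C_\alpha\Big(\frac{d^{r+1}}{n^r}\Big)^{1/2}\qquad
\hbox{for every set }A\subset[1,\alpha n].
\]
Conversely, for every $d\le n/r$ there is a set $A\subset[1,n/r]$ of size $d$
for which the distance is at least $1-C_rn^r/d^{r+1}$. So the number of traces
which are jointly normal for all choices of exponents up to $\alpha n$ has the
threshold $n^{1/2}$ for $\alpha\ge1$, $n^{2/3}$ for $1/2\le\alpha<1$,
$n^{3/4}$ for $1/3\le\alpha<1/2$, and so on, with no logarithmic factor. The
obstruction is the determinant: above the threshold, $\det U$ can be estimated
from the low powers together with the powers close to $n/r$.

These thresholds concern the worst set $A$, and special sets may do better.
For instance, our bound gives convergence in total variation for
$A=\{1,\dots,d\}$ with $d\le n^{1-\varepsilon}$, $\varepsilon>0$ fixed,
although in the range of \cite{JL} the rate obtained there is much faster.

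In Sect.~2 we describe the characters by particles and holes, as is usual in
the theory of free fermions \cite{MJD}. Sect.~3 contains an integration by
parts with an inverse Gram matrix, a device from the Malliavin calculus. In
Sect.~4 we estimate the terms of an iterated covariance identity. Such
iterations are known from Nourdin and Peccati \cite{NP} and Fathi \cite{Fa},
and the Laplacian was applied to normal approximation of traces in
\cite{Fu,DSt,JL}. The upper bound is proved in Sect.~5, by conditioning each
trace on those with smaller exponents. The lower bound is the subject of
Sect.~6.

\section{Characters of a Haar unitary}

Let $z_j=e^{i\theta_j}$ be the eigenvalues of $U$, and let $p_a=\sum_jz_j^a$
for all $a\in\Z$. Thus $p_0=n$ and $p_{-a}=\overline p_a$. We write
$\|v\|^2=E|v|^2$ and $v^\circ=v-Ev$.

\begin{lemma}[\cite{DS,DE}]\label{ds}
Let $a_1,\dots,a_j$ be nonzero integers, and assume that the positive ones, or
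the absolute values of the negative ones, have sum at most $n$. Then
$E(p_{a_1}\cdots p_{a_j})$ does not change if $p_a$ and $p_{-a}$ are replaced
by $\sqrt aZ_a$ and $\sqrt a\,\overline Z_a$ for all $a>0$.
\end{lemma}

(If the two sums differ, both expectations vanish by rotation invariance.)

Put $I=\{0,\dots,n-1\}$ and $c=(n-1)/2$. By Weyl's formulas, the irreducible
characters
\[
e_S=\det\big[z_i^{x_j}\big]\big/\det\big[z_i^{j-1}\big],\qquad
S=\{x_1<\dots<x_n\}\subset\Z,
\]
form an orthonormal basis of the symmetric functions of the eigenvalues, and
$e_I=1$. The coefficient of $e_S$ in $v$ is denoted by $v(S)$. Complex
conjugation reflects $S$ about $c$.

The elements of $S\setminus I$ are the {\it particles} of $S$, those of
$I\setminus S$ are its {\it holes}, and their common number $s(S)$ is the
{\it rank}. The {\it momentum} of $S$ is $\sum_{x\in S}x-\sum_{x\in I}x$. We
call $-1/2$ and $n-1/2$ the {\it edges}. The {\it level} of $S$ is the sum of
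the distances of its particles and holes from the nearer edge. The momentum
determines the last particle from the other particles and the holes. Hence
for $s\ge1$
\begin{equation}\label{count}
\#\{S:\ \hbox{rank }s,\ \hbox{given momentum, level}\le m\}\le C_sm^{2s-1}.
\end{equation}
A function is {\it homogeneous} if all sets in its expansion have the same
momentum.

Let $H$ be the positive Laplacian of the group on class functions, so that
$E((Hf)g)=E\sum_j\partial_{\theta_j}f\,\partial_{\theta_j}g$. We have
$He_S=\varepsilon(S)e_S$, where
\begin{equation}\label{energy}
\varepsilon(S)=\sum_{x\in S}(x-c)^2-\sum_{x\in I}(x-c)^2
\ge\frac n2\,\hbox{level}(S).
\end{equation}
Indeed, a particle at distance $\rho$ from the nearer edge contributes
$n\rho+\rho^2$, and a hole contributes $n\rho-\rho^2$ with $\rho\le n/2$. We
put $H^{-1}1=0$.

We identify the $e_S$ with the standard basis of the $n$th exterior power of
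$\ell^2(\Z)$. The {\it move} $x\to y$ is the action of the corresponding
matrix unit as a derivation: it replaces the factor with index $x$ by the one
with index $y$. Multiplication by $p_a$ is the sum of all moves $x\to x+a$.
Let $J_a$ be the sum of the same moves with the weights $x-c+a/2$. For
$a\ne0$ we write $p_a=p_a^++p_a^0+p_a^-$, where the three parts raise,
preserve and lower the rank, and similarly for $J_a$. So $p_a^+$ consists of
the moves from $I$ to its complement.

\begin{lemma}\label{moves}
Let $v$ and $v_a$, $a\neq0$, involve only sets of rank at most $s$. Then
$\|p_a^0v\|\le2s\|v\|$ and
\[
\Big\|\sum_{a\ne0}p_a^+v_a\Big\|^2\le C_s\sum_{a\ne0}(|a|\wedge n)\|v_a\|^2,
\qquad\sum_{a\ne0}\|p_a^-v\|^2\le C_sn\|v\|^2.
\]
The same holds if the moves carry weights of modulus at most $1$.
\end{lemma}

\begin{proof}
A move which preserves the rank displaces a particle or a hole. So the matrix
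of $p_a^0$ has at most $2s$ nonzero entries in each row and column.

A set $S$ arises by a raising move from at most $(s+1)^2$ pairs $(a,S')$,
since the new particle and the new hole determine both $a$ and $S'$. Each pair
$(a,S')$ produces at most $|a|\wedge n$ sets. The Cauchy inequality gives the
second bound. The third follows by duality, because $(p_a^-)^*=p_{-a}^+$.
\end{proof}

Next we consider the vector fields
$D_l=\sum_jz_j^{l+1}\partial/\partial z_j=-i\sum_jz_j^l\partial_{\theta_j}$,
$l\neq0$. They satisfy $D_lp_a=ap_{a+l}$. If $\Delta$ is the Vandermonde
determinant and $l>0$, then
\[
\frac{D_l\Delta}\Delta=\sum_{i<j}\frac{z_i^{l+1}-z_j^{l+1}}{z_i-z_j}
=\frac12\sum_{a=0}^lp_ap_{l-a}-\frac{l+1}2\,p_l,
\]
while $\Delta^{-1}D_l(\Delta v)=J_lv+(c-l/2)p_lv$. Therefore
\begin{equation}\label{D}
D_l=J_l-b_l,\qquad 2b_l=np_l+\sum_{0<a<l}p_ap_{l-a}.
\end{equation}
By conjugation $D_{-l}=J_{-l}-b_{-l}$ with $b_{-l}=-\overline b_l$. Since
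$J_l^*=J_{-l}$, we get for all $l\neq0$
\begin{equation}\label{ibp}
E(g\,D_lF)=-E\big(F\,(J_l+b_l)g\big)=-E\big(F\,(D_l+2b_l)g\big).
\end{equation}
By approximation this holds for symmetric Lipschitz functions $F$ and $g$.

Given $K\ge n$, we let $\cF$ be the span of those $e_S$ for which $s(S)\le C$
and $S\subset[-CK,CK]$. Here and below $C$ is a constant which depends only on
the parameters $r$ and $\alpha$ of the theorems. It may increase from one
occurrence to the next, also in the definition of $\cF$. Only a bounded number
of operators will ever be composed.

\begin{lemma}\label{normal}
For $0<|l|\le K$ and $v\in\cF$,
\[
\|D_lv-2J_l^-v\|+\|(J_l+b_l)v-2J_l^+v\|\le CK\|v\|.
\]
\end{lemma}

\begin{proof}
On $\cF$ the norm of $J_l^0$ is at most $CK$. So we have to show that
$b_l=J_l^+-J_l^-+O(K)$. Let $l>0$, and split $2b_l$ according to the change of
the rank. The sums below run over $a,a'>0$ with $a+a'=l$.

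A linear combination of raising moves, or of products of two raising moves, is
determined by its value on $e_I$. Indeed, such a product is antisymmetric in
its two starting points and in its two end points, and different sets of
points lead to different basis vectors. Since $D_l1=0$, we have
$b_le_I=J_l^+e_I$. Hence the part of $b_l$ which raises the rank by two
vanishes.

The part of $2b_l$ which raises the rank by one is
\[
2\sum p_a^+p_{a'}^0+\Big(np_l^++\sum[p_a^0,p_{a'}^+]\Big).
\]
The first sum annihilates $e_I$ and has norm at most $C\sqrt{nl}$ by Lemma
\ref{moves}. The bracket is a linear combination of raising moves, so it
equals $2J_l^+$.

The part which preserves the rank is
\[
np_l^0+\sum p_a^0p_{a'}^0+2\sum p_a^+p_{a'}^-+\sum[p_a^-,p_{a'}^+].
\]
Each commutator is a sum of rank preserving moves $x\to x+l$ with weights $0$
or $\pm1$. By Lemma \ref{moves} the four terms have norms at most $Cn$, $Cl$,
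$Cn$ and $Cl$.

Conjugation gives the same conclusions for $l<0$. The parts which lower the
rank are obtained from $b_l^*=-b_{-l}$ and $(J_{-l}^+)^*=J_l^-$.
\end{proof}

In rank one we need exact formulas. For $x\in I$ and $y\notin I$, let
$\varphi_{xy}$ be the image of $e_I$ under the move $x\to y$. Let
$P(\zeta)=\prod_j(\zeta-z_j)$, and let $h_j$ be the complete symmetric
polynomials of the eigenvalues.

\begin{lemma}\label{hook}
For $y\ge n$,
\begin{equation}\label{R}
R_y(\zeta):=\zeta^y-\sum_{x\in I}\varphi_{xy}\zeta^x
=P(\zeta)\sum_{j=0}^{y-n}h_j\zeta^{y-n-j}.
\end{equation}
Moreover, for $x\in I$,
\begin{align}
D_l\varphi_{xy}-\sum_{a=1}^{y-n}p_{l+a}\varphi_{x,y-a}
&=\sum_{a=0}^xp_{l-a}\varphi_{x-a,y}\label{left}\\
&=p_{l+y-x}-\sum_{a=1}^{n-1-x}p_{l+a}\varphi_{x+a,y}.\label{right}
\end{align}
\end{lemma}

\begin{proof}
By Cramer's rule $R_y$ vanishes at the eigenvalues. So $R_y/P$ is the
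polynomial part of $\zeta^y/P(\zeta)$, which is (\ref{R}). From
$\sum_jh_jq^j=\exp\sum_{a\geq1}p_aq^a/a$ we get
$D_lh_j=\sum_{a=1}^jp_{l+a}h_{j-a}$, hence
\[
D_lR_y=R_y\,\frac{D_lP}P+\sum_{a=1}^{y-n}p_{l+a}R_{y-a}.
\]
The function $D_lP/P=-\sum_jz_j^{l+1}/(\zeta-z_j)$ has the expansion
$\sum_{a\ge0}p_{l-a}\zeta^a$ at zero and $-\sum_{a\ge1}p_{l+a}\zeta^{-a}$ at
infinity. The coefficient of $\zeta^x$ gives (\ref{left}) with the first
expansion and (\ref{right}) with the second.
\end{proof}

\section{Integration by parts}

In this section and the next one, $r\ge1$ is a fixed integer and $B$ is a set
of $d\le n^{r/(r+1)}$ positive integers with largest element $k$. We put
$B^*=B\cup(-B)$ and $K=\max(n,k)$. Let $F$ be a smooth function of $X_B$. We
regard it as a function of the $p_l$, $l\in B^*$, and with Wirtinger
derivatives we write
\[
F_l=l\,\frac{\partial F}{\partial p_l},\qquad
F_{l_1\dots l_j}=(F_{l_1\dots l_{j-1}})_{l_j}.
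\]
The indices of such derivatives always run over $B^*$. Our aim is to bound
expectations containing derivatives of $F$ by an $L^2$ norm. The chain rule
gives
\begin{equation}\label{chain}
D_{-j}F=n\sum_lT_{jl}F_l,\qquad T_{jl}=p_{l-j}/n\qquad(j,l\in B^*).
\end{equation}
Write $T=1+Y$. The matrix $Y$ is selfadjoint with zero diagonal.

\begin{lemma}\label{gram}
If $u$ is a row vector with entries in $\cF$, then
\[
\sum_j\|(uY)_j\|^2\le C\,\frac dn\sum_l\|u_l\|^2.
\]
The operator norm of $Y$ exceeds $1/4$ with probability at most $Cn^{-r}$.
\end{lemma}

\begin{proof}
We have $n(uY)_j=\sum_{l\ne j}p_{j-l}u_l$, and we apply Lemma \ref{moves}. The
raising parts contribute at most $Cn\sum_l\|u_l\|^2$ for each $j$. The
lowering parts contribute in total at most
\[
2d\sum_l\sum_{j\neq l}\|p_{j-l}^-u_l\|^2\le Cdn\sum_l\|u_l\|^2,
\]
and the remaining parts at most $Cd^2\sum_l\|u_l\|^2$. This is the first
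statement. By iteration $E\Tr Y^{2q}\le C_qd(d/n)^q$. As
$d/n\le n^{-1/(r+1)}$, the Markov inequality with a large fixed $q$ gives the
second.
\end{proof}

We add a very small noise to the traces. Let $\eta=n^{-r-3}$ and
\[
\widetilde X_l=X_l+\eta_lZ_l,\qquad
\eta_l=\frac{\eta\,l}{K\sqrt{l\wedge n}}\le\eta\qquad(l\in B).
\]
The factor $l/K$ is what makes the next two lemmas uniform in the size of the
exponents.

\begin{lemma}\label{noise}
$\dtv(X_B,\widetilde X_B)\le Cn^{-r}$.
\end{lemma}

\begin{proof}
Let $\psi=\chi(\|Y\|_{\rm op})$, where $\chi$ equals $1$ on $[0,1/4]$,
vanishes on $[1/2,\infty)$ and is linear in between. Let $|F|\le1$ and
$\tau\in\C^B$. The derivative of $F$ along the shift
$p_l\mapsto p_l+l\tau_l/K$, $l\in B$, is $\sum_lu_lF_l$ with a constant vector
$u$ of length $\sqrt2|\tau|/K$. By (\ref{chain}) and (\ref{ibp}),
\[
E\Big(\psi\sum_lu_lF_l\Big)
=-\frac1n\sum_jE\Big(F\,(D_{-j}+2b_{-j})\big(\psi\,(uT^{-1})_j\big)\Big).
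\]
Pointwise we have $|b_j|\le n^2K$ and
$\sum_i\|\partial_{\theta_i}Y\|_{\rm op}\le4dK$, and
$\|T^{-1}\|_{\rm op}\le2$ on the support of $\psi$. So the right side has
modulus at most $Cn^2|\tau|$. Integrating along the shift, we see that it
changes $EF$ by at most $Cn^2|\tau|+2\operatorname{Prob}(\psi\ne1)$. Now take
$\tau=\eta Z_B$, average, and use Lemma \ref{gram}.
\end{proof}

For an array $u=(u_{l_1\dots l_j})$ of functions we put
\[
\|u\|_\omega^2=\sum\omega_{l_1}\cdots\omega_{l_j}\|u_{l_1\dots l_j}\|^2,
\qquad\omega_l=\frac{K^2}{n^2}\big((|l|\wedge n)+d\big).
\]
For $j=0$ this is $\|u\|^2$.

\begin{lemma}\label{parts}
Let $\Phi$ be a smooth function with compact support on $\C^B$, and let
$F(X_B)=E(\Phi(\widetilde X_B)\mid U)$. If $0\le j\le r+1$ and the entries of
$u$ lie in $\cF$, then
\[
\Big|\sum E(u_{l_1\dots l_j}F_{l_1\dots l_j})\Big|
\le C\|u\|_\omega\,\|\Phi(\widetilde X_B)\|.
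\]
\end{lemma}

\begin{proof}
The case $j=0$ is clear, and we use induction. Let
$\Gamma=\sum_{i=0}^{q-1}(-Y)^i$ with a large fixed $q$, so that
$1=\Gamma T+(-Y)^q$. For a row vector $u$ and a smooth $G$, (\ref{chain}) and
(\ref{ibp}) give
\begin{equation}\label{step}
\sum_lE(u_lG_l)=E((\delta u)G)+\sum_lE\big((u(-Y)^q)_lG_l\big),
\end{equation}
where $\delta u=-n^{-1}\sum_l(J_{-l}+b_{-l})(u\Gamma)_l\in\cF$. We use Lemma
\ref{normal}. The terms $J_{-l}^+$ have weights at most $K$ and are estimated
by Lemma \ref{moves}, and the remainders by the Cauchy inequality. This gives
$\|\delta u\|\le C\|u\Gamma\|_\omega$. Since
$(K/n)^2d\le\omega_l\le2(K/n)^2n$, Lemma \ref{gram} shows that
$\|u\Gamma\|_\omega\le C\|u\|_\omega$.

Apply (\ref{step}) to the last index of the array, with
$G=F_{l_1\dots l_{j-1}}$. The first terms on the right are covered by the
induction hypothesis. Differentiation of the Gaussian kernel gives
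$\|F_{l_1\dots l_j}\|\le C(K/\eta)^j\|\Phi(\widetilde X_B)\|$. Since
$\omega_l\ge(K/n)^2$, Lemma \ref{gram} bounds the sum of the other terms by
\[
Cd^{j/2}(d/n)^{q/2}(n/\eta)^j\,\|u\|_\omega\,\|\Phi(\widetilde X_B)\|.
\]
The factor in front is bounded when $q$ is large in terms of $r$.
\end{proof}

\section{Estimates for the inverse Laplacian}

Put $Q_l=-D_lH^{-1}$. This operator preserves $\cF$ and homogeneity. Since
$\partial_{\theta_j}F=i\sum_lz_j^lF_l$, the definition of $H$ gives the
covariance identity
\begin{equation}\label{cov}
E(v^\circ F)=\sum_lE\big((Q_lv)F_l\big).
\end{equation}
We shall apply it $r$ times, starting from $v=p_k$. The first lemma deals with
the first $r-1$ steps, and the second with the last one. Both use the norm
\[
|v|_\infty=\max_S\,n^{s(S)-1}|v(S)|.
\]

\begin{lemma}\label{first}
Let $r\ge2$, $k\le\alpha n$ and $\beta:=(r-1)\alpha<1$. Then for all
$l_1,\dots,l_{r-1}\in B^*$,
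\[
|Q_{l_{r-1}}\cdots Q_{l_1}p_k|_\infty\le Cn^{1-r}.
\]
\end{lemma}

\begin{proof}
Consider the $p_a$, $a\ne0$, as independent variables of weight $|a|$, and put
$\partial_a=\partial/\partial p_a$. For partitions $\lambda,\mu$ let
\[
s_{\lambda\mu}=\exp\Big(-\sum_{a\ge1}a\,\partial_a\partial_{-a}\Big)\,
s_\lambda(p_1,p_2,\dots)\,s_\mu(p_{-1},p_{-2},\dots),
\]
where the Schur functions are written in the power sums. By the dual Cauchy
identity this is Koike's universal character
$\sum_\nu(-1)^{|\nu|}s_{\lambda/\nu}s_{\mu/\nu'}$. If $\lambda$ and $\mu$ have
together at most $n$ parts, its value at $U$ is the irreducible character with
highest weight $(\lambda_1,\lambda_2,\dots,-\mu_2,-\mu_1)$, see \cite{Ko}. The
rank of this character is the sum of the numbers of diagonal cells of
$\lambda$ and $\mu$. The $s_{\lambda\mu}$ with $|\lambda|+|\mu|\le\beta n$
form a basis of the space $\mathcal P$ of polynomials of weight at most
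$\beta n$. So $\mathcal P$ may be regarded as a space of functions of $U$, and
both $H$ and the $\partial_a$ act on it.

By (\ref{energy}), $H=nN+W$ on $\mathcal P$, where $N$ multiplies
$s_{\lambda\mu}$ by $|\lambda|+|\mu|$, and $W$ multiplies it by twice the sum
of the contents of the cells of $\lambda$ and $\mu$. In particular
\begin{equation}\label{gap}
H\ge nN-N^2\ge(1-\beta)nN.
\end{equation}
On Schur functions, multiplication by twice the sum of the contents is the
cut-and-join operator \cite{Go}
\[
\sum_{a,b\ge1}\big((a+b)p_ap_b\partial_{a+b}
+ab\,p_{a+b}\partial_a\partial_b\big).
\]
The exponential above commutes with the $\partial_a$. Hence, with
$L_a=[\partial_a,W]$,
\begin{equation}\label{comm}
[\partial_a,H]=n|a|\partial_a+L_a,\qquad
[\partial_b,L_a]=2|a+b|\,\partial_{a+b}\,\mathbf 1_{ab>0}.
\end{equation}

By the Murnaghan--Nakayama rule, $|a|\partial_a$ removes a border strip of
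size $|a|$ from $\lambda$ or from $\mu$, with a sign. This moves one element
of $S$ by $-a$ and does not increase the rank. The corresponding entry of
$L_a$ has modulus at most $2(|\lambda|+|\mu|)$. A set of rank $s$ is reached
from at most $2s$ sets of rank $s$ and at most $n$ sets of rank $s+1$. So for
$g$ of bounded rank
\begin{equation}\label{L}
|L_ag|_\infty\le C|Ng|_\infty.
\end{equation}

For bounded $j$, let $|v|_{(j)}$ be the maximum of
$n^i|\partial_{a_1}\cdots\partial_{a_i}v|_\infty$ over $0\le i\le j$ and all
$a_1,\dots,a_i$. Note that $|p_k|_{(j)}=1$. Let $v\in\mathcal P\cap\cF$,
$f=H^{-1}v$ and
\[
m_j=n^{j+1}\max_{a_1,\dots,a_j}\big|(N+|a_1|+\dots+|a_j|)\,
\partial_{a_1}\cdots\partial_{a_j}f\big|_\infty.
\]
By (\ref{gap}), $m_0\le C|v|_\infty$. For $j\ge1$ apply
$\partial_{a_1}\cdots\partial_{a_j}$ to $Hf=v^\circ$. By (\ref{comm}), the
function
\[
(H+n|a_1|+\dots+n|a_j|)\,\partial_{a_1}\cdots\partial_{a_j}f
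\]
differs from $\partial_{a_1}\cdots\partial_{a_j}v$ by a bounded number of
terms of two kinds: $L_{a_i}$ applied to $j-1$ derivatives of $f$, and
$2|a_i+a_{i'}|\partial_{a_i+a_{i'}}$ applied to $j-2$ derivatives of $f$. By
(\ref{L}) and the definition of $m_{j-1}$, each has norm at most
$Cn^{-j}m_{j-1}$. Using (\ref{gap}) we get $m_j\le C|v|_{(j)}+Cm_{j-1}$, and
so $m_j\le C|v|_{(j)}$. In particular the functions $g_a=a\partial_af$ satisfy
\[
|g_a|_{(j)}\le Cn^{-2}|v|_{(j+1)}.
\]

Now $Q_lv=-\sum_{0<|a|\le n}p_{a+l}g_a$. For any functions $g_a$ of bounded
rank,
\begin{equation}\label{mult}
\Big|\sum_{0<|a|\le n}p_{a+l}g_a\Big|_\infty\le Cn\max_a|g_a|_\infty.
\end{equation}
To see this, suppose that the maximum is $1$, and consider the coefficient at
a set of rank $s$. The raising moves give at most $s^2$ terms bounded by
$n^{2-s}$. The rank preserving moves give at most $Cn$ terms bounded by
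$n^{1-s}$, and the lowering moves at most $Cn^2$ terms bounded by $n^{-s}$.
Finally $p_0=n$ gives one term bounded by $n^{2-s}$.

Thus $|Q_lv|_\infty\le Cn^{-1}|v|_{(1)}$. If the weight of $v$ is at most
$\beta n-k$, we may also differentiate:
\[
\partial_b\sum_ap_{a+l}g_a=\sum_ap_{a+l}\partial_bg_a+g_{b-l}\qquad(g_0=0).
\]
Then (\ref{mult}) gives $|Q_lv|_{(j)}\le Cn^{-1}|v|_{(j+1)}$. Each $Q_l$
increases the weight by at most $k$, and $(r-1)k\le\beta n$. So this bound
applies to the first $r-2$ steps, and the bound for $|Q_lv|_\infty$ applies to
the remaining one.
\end{proof}

In the last step the weight may reach $n$. Then a hole at one edge can be
paired with a particle at the other, and such a pair has a small eigenvalue.
To avoid a logarithmic loss we apply (\ref{cov}) once more to a part of the
result.

\begin{lemma}\label{last}
Let $k\le2n$, and let $v\in\cF$ be homogeneous with $|v|_\infty\le1$. Then
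there are arrays $u,u',u''$ with entries in $\cF$ such that for all smooth $F$
\[
\sum_lE\big((Q_lv)^\circ F_l\big)
=E(uF)+\sum_lE(u'_lF_l)+\sum_{l,j}E(u''_{lj}F_{lj}),
\]
and $\|u\|+\|u'\|_\omega+\|u''\|_\omega\le C\sqrt d$.
\end{lemma}

\begin{proof}
Here $K\le2n$, so $\omega_l\le C(|l|+d)\le Cn$. Let $t$ be the momentum of
$v$. Write $v^\circ=v_0+\sum_mv_m$, where $v_0$ contains the levels up to $d$,
$v_m$ contains the levels in $(m,2m]$, and $m=d,2d,4d,\dots$ is at most $Cn$.
We treat the summands separately.

{\it Levels up to $d$.} By (\ref{cov}),
\[
\sum_lE\big((Q_lv_0)^\circ F_l\big)=E(v_0F)-\sum_lE(Q_lv_0)\,EF_l,\qquad
E(Q_lv_0)=E(v_0p_l)/l.
\]
We take $u=v_0$, and (\ref{count}) gives $\|u\|^2\le Cd$. The number
$E(v_0p_l)$ vanishes unless $l=-t$, and its modulus is at most
$C\min(|l|,d)$. So the constants $-E(Q_lv_0)$ contribute at most $C\sqrt d$ to
$\|u'\|_\omega$.

For the other summands note that a part of $u'$ whose entries have squared
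norm at most $C\sigma/n$ contributes at most $C\sqrt{d\sigma}$ to
$\|u'\|_\omega$. Thus $\sigma=m/n$ and $\sigma=(d/m)^{1/3}$ are acceptable,
since their square roots have bounded sums over $m$. The value $\sigma=1$ is
acceptable for one $m$.

{\it Rank at least two.} Let $f$ be the part of $H^{-1}v_m$ of rank at least
two. By (\ref{energy}), its coefficients in rank $s$ are bounded by
$2n^{-s}/m$. So $\|f\|^2\le Cm/n^4$ by (\ref{count}). A coefficient of
$J_l^-f$ in rank $s-1$ is a sum of at most $Cm$ terms, because the hole which
is filled lies within $2m$ of an edge. Hence it is bounded by $Cn^{1-s}$, and
(\ref{count}) gives $\|J_l^-f\|^2\le Cm/n^2$. By Lemma \ref{normal},
$\|D_lf\|^2\le Cm/n^2$, which is acceptable.

{\it Rank one.} Now let $f$ be the part of $H^{-1}v_m$ of rank one. It is a
combination of at most $Cm$ functions $\varphi_{x,x+t}$, with coefficients
bounded by $2/(nm)$. By conjugation we may suppose that $t>0$. We use
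(\ref{left}) for $x\le c$ and (\ref{right}) for $x>c$. In the second case the
level equals $t$. The result is
\[
D_lf=\sum_{|a|\le2m}p_{l+a}g_a+\kappa\,p_{l+t}.
\]
Here $|\kappa|\le C/n$, and $\kappa=0$ unless $m<t\le2m$. Each $g_a$ has rank
one, momentum $t-a$, levels at most $2m$, and coefficients bounded by
$C/(nm)$. So $\|g_a\|^2\le C/(n^2m)$. The functions $p_{l+a}^-g_a$ are
constants, therefore
\[
(D_lf)^\circ=ng_{-l}+\sum_{a\ne-l}p_{l+a}^0g_a+\kappa\,p_{l+t}^\circ+V_l,
\qquad V_l=\sum_{a\ne-l}p_{l+a}^+g_a.
\]
The first term has norm at most $C/\sqrt m$ and vanishes unless $2m\ge|l|$.
Its sum over $m$ has norm at most $C(|l|+d)^{-1/2}$, so it contributes at most
$C\sqrt d$ to $\|u'\|_\omega$. The second term has squared norm at most
$Cm/n^2$. The third has squared norm at most $C/n$ and occurs for at most one
$m$. Both are acceptable.

The function $V_l$ is homogeneous of rank two, and its coefficients are
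bounded by $C/(nm)$. Every set in its expansion has a particle and a hole
within $2m$ of the edges. There are at most $Cm^2n$ such sets, and at most
$Cm^2M$ of them have level at most
\[
M=n(d/m)^{1/3}.
\]
So the part of $V_l$ with levels up to $M$ has squared norm at most $CM/n^2$,
which is acceptable.

Let $w_l$ be the rest of $V_l$. It is centered, so
$E(w_lF_l)=\sum_jE((Q_jw_l)F_{lj})$, and we put $-Q_jw_l$ into $u''_{lj}$. By
(\ref{energy}) the coefficients of $H^{-1}w_l$ are bounded by $C/(n^2mM)$,
whence
\[
n^2\|H^{-1}w_l\|^2\le\frac C{nM^2}.
\]
The function $J_j^-H^{-1}w_l$ involves at most $n$ sets $S'$, all of rank one.
Its coefficient at $S'$ is a sum over the pairs, a hole $x$ and a particle
$x-j$, which can be added to $S'$. Each term is bounded by $C/(nmM)$. For at
most $Cm$ sets $S'$ both the particle and the hole are within $2m$ of the
edges, and then there are at most $n$ terms. For any other $S'$, one of $x$
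and $x-j$ must be within $2m$ of an edge, and there are at most $Cm$ terms.
Thus
\[
\|J_j^-H^{-1}w_l\|^2\le C\,\frac{mn^2+nm^2}{(nmM)^2}\le\frac C{mM^2}.
\]
Lemma \ref{normal} now gives $\|Q_jw_l\|^2\le C/(mM^2)$, and
\[
\sum_{l,j}\omega_l\omega_j\|Q_jw_l\|^2\le\frac{Cd^2n^2}{mM^2}
=Cd\,(d/m)^{1/3}.
\]
Summing the square roots over $m$ we obtain $\|u''\|_\omega\le C\sqrt d$.
\end{proof}

\section{Independence of the traces of arbitrary powers}

We say that a finite set of positive integers is {\it $(r,\alpha)$-admissible}
in two cases. If $r=1$, every set is admissible and $\alpha$ plays no role. If
$r\ge2$, we require that $(r-1)\alpha<1$ and that the set lies in
$[1,\alpha n]$.

We first show that one trace is almost normal and almost independent of the
traces with smaller exponents. We use the Hellinger distance, given by
$\dH^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Its square is bounded by
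$2\dtv$ and by the relative entropy.

\begin{theorem}\label{one}
Let $B$ be an $(r,\alpha)$-admissible set with $d\le n^{r/(r+1)}$ elements,
and let $k$ be the largest of them. Then
\[
\dH\big(X_B,(X_{B\setminus\{k\}},Z_k)\big)\le C(d/n)^{r/2}.
\]
\end{theorem}

\begin{proof}
If $r=1$ and $k\le n/2$, the statement follows from the case $r=2$,
$\alpha=1/2$. So for $r=1$ we assume that $k>n/2$. Put
\[
\Lambda(F)=E\Big(X_kF-\frac{\partial F}{\partial\overline X_k}\Big).
\]
Applying (\ref{cov}) $r$ times, and separating the mean after each step, we
get
\begin{equation}\label{expand}
\sqrt{k\wedge n}\,\Lambda(F)=E(\mathcal DF)
+\sum E\big((Q_{l_r}\cdots Q_{l_1}p_k)^\circ F_{l_1\dots l_r}\big).
\end{equation}
Here $\mathcal D$ is a differential operator of order at most $r$ with
constant coefficients.

The moments of $X_B$ of order at most $r+1$ are those of $Z_B$. For $r=1$ this
is the covariance formula. For $r\ge2$ it follows from Lemma \ref{ds}: among
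at most $r+1$ indices, one of the two signs occurs at most
$\lfloor(r+1)/2\rfloor\le r-1$ times, and $(r-1)k\le n$. So $\Lambda(F)=0$ for
every polynomial $F$ of degree at most $r$. For such an $F$ the last sum in
(\ref{expand}) vanishes as well, hence $E(\mathcal DF)=0$. Taking monomials of
increasing degree we find that $\mathcal D=0$.

We claim that the last sum in (\ref{expand}) is a sum of at most three
expressions of the form treated in Lemma \ref{parts}, with
\begin{equation}\label{goal}
\|u\|_\omega^2\le C(k\wedge n)(d/n)^r.
\end{equation}

For $r=1$ and $n/2<k\le2n$ this is Lemma \ref{last} with $v=p_k$.

For $r=1$ and $k>2n$ we have $p_k=\sum_{x\in I}\varphi_{x,x+k}$, and the
eigenvalues of these terms are $k(2x-2c+k)\ge k^2/2$. So
$\|H^{-1}p_k\|\le2\sqrt n/k^2$. Since $J_l^-H^{-1}p_k$ is a constant, Lemma
\ref{normal} gives $\|(Q_lp_k)^\circ\|\le C\sqrt n/k$. As
$\omega_l\le2k^2/n$, (\ref{goal}) follows.

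For $r\ge2$ we fix $l_1,\dots,l_{r-1}$ and apply Lemma \ref{last} to the
function $F_{l_1\dots l_{r-1}}$ and to $Q_{l_{r-1}}\cdots Q_{l_1}p_k$,
normalized according to Lemma \ref{first}. Since $d\le k\le n$, we have
$\sum_l\omega_l\le4dk$. The resulting arrays therefore satisfy
\[
\|u\|_\omega^2\le Cd\,(dk/n^2)^{r-1}\le Ck(d/n)^r.
\]
This proves the claim.

Take $\Phi$ and $F$ as in Lemma \ref{parts}. We obtain
\[
\Big|E\Big(\widetilde X_k\Phi(\widetilde X_B)
-\frac{\partial\Phi}{\partial\overline x_k}(\widetilde X_B)\Big)\Big|
\le|\Lambda(F)|+\eta\,\|\Phi(\widetilde X_B)\|
\le C(d/n)^{r/2}\|\Phi(\widetilde X_B)\|.
\]
The vector $\widetilde X_B$ has a smooth positive density $g$. Integration by
parts and duality in $L^2(g)$ turn the last inequality into
\[
\int\Big|x_k+\frac{\partial\log g}{\partial\overline x_k}\Big|^2g
\le C(d/n)^r.
\]
Up to a numerical factor, the left side is the mean Fisher information of the
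conditional distribution of $\widetilde X_k$, given the other coordinates,
relative to the distribution of $Z_k$. The Gaussian logarithmic Sobolev
inequality \cite{Gr} bounds the relative entropy by a numerical multiple of
the relative Fisher information. Hence
\[
\dH^2\big(\widetilde X_B,(\widetilde X_{B\setminus\{k\}},Z_k)\big)
\le C(d/n)^r.
\]
By Lemma \ref{noise}, removing the noise changes each of the two distributions
by at most $Cn^{-r/2}$ in the metric $\dH$.
\end{proof}

The following is the main upper bound.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every $n$ and every set $A$ of
$d$ positive integers
\[
\dtv(X_A,Z_A)\le Cd/\sqrt n.
\]
If $r\ge2$ is an integer, $0<\alpha<1/(r-1)$ and $A\subset[1,\alpha n]$, then
\[
\dtv(X_A,Z_A)\le C_{r,\alpha}\big(d^{r+1}/n^r\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
The first statement is the case $r=1$. We may assume that $d^{r+1}\le n^r$ and
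that $n$ is large, so $2d\le n$. The functions $z^l$, $\pm l\in A$, are
linearly independent. Hence the analytic map $\theta\mapsto X_A$ has full rank
almost everywhere, and $X_A$ has a density.

What remains is a chain rule for the Hellinger distance. It is known (see
\cite{Ja,FHQR}), and we include the short proof of the form we need. Let
$k_1<\dots<k_d$ be the elements of $A$. Let $q_j$ be the conditional density
of $X_{k_j}$ given the previous coordinates, and $\gamma$ the density of
$Z_1$. By Theorem \ref{one},
\[
\sigma^2:=\sum_jE\,\dH^2(q_j,\gamma)\le Cd(d/n)^r.
\]
Put $\xi_j=\sqrt{\gamma(X_{k_j})/q_j(X_{k_j})}-1$. Given the previous
coordinates, $\xi_j$ has mean $-\dH^2(q_j,\gamma)/2$ and second moment at most
$\dH^2(q_j,\gamma)$. So $E\sum\xi_j^2\le\sigma^2$, and the orthogonality of
martingale differences gives $E|\sum\xi_j|\le\sigma+\sigma^2/2$. Since
$\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$,
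\begin{align*}
\dtv(X_A,Z_A)&=E\Big(1-\prod_j(1+\xi_j)^2\Big)_+\\
&\le\operatorname{Prob}\big(\min_j\xi_j<-1/2\big)
+2E\Big|\sum_j\xi_j\Big|+2E\sum_j\xi_j^2\le2\sigma+7\sigma^2.
\end{align*}
The distance is at most $1$, so it is at most $9\sigma$.
\end{proof}

\section{Dependence through the determinant}

We now show that the range of $d$ in Theorem \ref{main} cannot be enlarged.

\begin{theorem}\label{lower}
Let $r\ge1$ and $1\le d\le n/r$ be integers. Then there is a set
$A\subset[1,n/r]$ with $d$ elements such that
\[
\dtv(X_A,Z_A)\ge1-C_r\,n^r/d^{r+1}.
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor d/(r^2+r+1)\rfloor$. We may assume that $m\ge1$. With
$k_0=\lfloor n/r\rfloor$, consider the disjoint intervals of integers
\[
A_0=[1,(r^2+1)m],\qquad A_i=(k_0-im,\,k_0-(i-1)m]\quad(1\le i\le r).
\]
Let $A\subset[1,k_0]$ be any set of $d$ elements containing them. If
$k_i\in A_i$ for $1\le i\le r$, then $t=k_1+\dots+k_r$ lies in $(n-r^2m,n]$.
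Put
\[
v_t=\sum_{y=n}^{n+m-1}\varphi_{y-t,y}.
\]
We have $P(\zeta)=(-1)^n\det U\prod_j(1-\zeta\overline z_j)$. So (\ref{R})
shows that $v_t=G_t\det U$, where $G_t$ is a polynomial in the $p_{\pm a}$,
$a\in A_0$, of weight at most $(r^2+2)m\le n$. Our test statistic is the
following polynomial in $X_A$ and its conjugate:
\[
\Xi=\sum_{k_1\in A_1,\dots,k_r\in A_r}p_{k_1}\cdots p_{k_r}\,
\overline G_{k_1+\dots+k_r}.
\]

First substitute $Z_A$ for $X_A$. By Lemma \ref{ds}, the second moment of
$G_t$ is still $\|v_t\|^2=m$. The variables with indices in $A_0$ are
independent of the others, and the summands are orthogonal. Thus
\begin{equation}\label{null}
E|\Xi(Z_A)|^2\le n^rm^{r+1}.
\end{equation}

For the Haar unitary we have
$\Xi\,\overline{\det U}=\sum p_{k_1}\cdots p_{k_r}\overline v_t$. The function
$\varphi_{y-t,y}$ is $(-1)^b$ times the Schur function of the hook
$(t-b,1^b)$, where $b=t-1-(y-n)$. By the Murnaghan--Nakayama rule, its
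coefficient in $p_{k_1}\cdots p_{k_r}$ is the coefficient of $q^b$ in
$\prod_i(1-q^{k_i})/(1-q)$. This equals $(-1)^{r-1}$, because
$t-\min_ik_i\le b<t$. Therefore
\begin{equation}\label{mean}
E\big(\Xi\,\overline{\det U}\big)=(-1)^{r-1}m^{r+1}.
\end{equation}

To bound the variance we expand in the basis $e_S$. The function
$\overline v_t$ is a signed sum of the $e_{S_0}$ with
\[
S_0=(I\cup\{x_0\})\setminus\{x_0+t\},\qquad-m\le x_0\le-1.
\]
Multiplication by $p_{k_1}\cdots p_{k_r}$ adds each $k_i$ to some element of
$S_0$, in all possible ways. Consider a nonzero term $\pm e_S$, and draw an
arrow from each displaced element to its new position. The arrows point to the
right, and they have distinct tails and distinct heads. So they form disjoint
chains leading from $S_0\setminus S$ to $S\setminus S_0$. The chains define a
partition of $\{1,\dots,r\}$, and the length of a chain is the sum of its
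$k_i$. The term is determined by $k_1,\dots,k_r$, $x_0$, one end point of each
chain, and one of a bounded number of patterns.

Call a chain {\it free} if it neither starts at $x_0$ nor ends at $x_0+t$. It
then leads from a hole of $S$ to a particle of $S$. The number of all terms
with $j$ free chains is at most $Cm^{r+1}n^j$.

Now fix $S\ne I$, and count the terms with $j$ free chains which produce $S$.
There is a bounded number of choices for the pattern and for the end points of
the free chains. They prescribe the sums of the $k_i$ over $j$ disjoint
nonempty sets, which leaves at most $m^{r-j}$ choices of $(k_1,\dots,k_r)$. A
chain from $x_0$ to $x_0+t$ would use all the $k_i$ and give $S=I$. So $x_0$
is a particle of $S$, or it starts a chain which ends at a particle of $S$. In
both cases it has a bounded number of possible values. Hence at most
$Cm^{r-j}$ of these terms produce $S$. The Cauchy inequality gives
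\begin{equation}\label{var}
\big\|(\Xi\,\overline{\det U})^\circ\big\|^2
\le C\sum_{j=0}^rm^{r+1}n^j\,m^{r-j}\le Cn^rm^{r+1}.
\end{equation}

By (\ref{null}), (\ref{mean}), (\ref{var}) and the Chebyshev inequality, the
event $|\Xi|\ge m^{r+1}/2$ has probability at most $4n^r/m^{r+1}$ for $Z_A$,
and at least $1-Cn^r/m^{r+1}$ for $X_A$.
\end{proof}

By (\ref{mean}) and (\ref{var}), above the threshold $(-1)^{r-1}\Xi/m^{r+1}$
is close to $\det U$. For $r=\lceil1/\alpha\rceil$ we have
$(r-1)\alpha<1\le r\alpha$, so Theorems \ref{main} and \ref{lower} together
determine the threshold for every $\alpha$.

\begin{theorem}
Fix $\alpha>0$, let $r=\lceil1/\alpha\rceil$, and let $d_n$ be positive
integers. Then, as $n\to\infty$,
\[
\sup_{A\subset[1,\alpha n],\ |A|\le d_n}\dtv(X_A,Z_A)\longrightarrow
\begin{cases}
0&\hbox{if }d_n/n^{r/(r+1)}\to0,\\
1&\hbox{if }d_n/n^{r/(r+1)}\to\infty.
\end{cases}
\]
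With $r=1$ the same holds when the exponents are not restricted.
\end{theorem}

The behaviour of the distance when $d_n$ is exactly of order $n^{r/(r+1)}$ is
not determined here.

\end{document}
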